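# A Sum Rule and Instability Theorems for Self-Supervised Deep Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep model predictive control adapts the output layer of a neural network at every step and periodically refits the hidden layers to the network's own past outputs. We show that accurate refitting destroys a correct model when a controllable nominal loop is regulated to the origin. In the limit of small noise and large batches, each training on one round of data raises a spectral sum of the closed loop by the same positive constant, whatever the uncertainty. Stability of the limiting loop is therefore lost after finitely many trainings. We transfer this to the nonlinear algorithm with a smooth, sufficiently expressive and initially perfect network. For all but countably many learning rates, noise that is exponentially small in the training period drives the state out of a fixed ball, with probability tending to one as the period grows. For single-input plants of order at least two and small learning rates, a tiny bias error does the same without noise, after at most two trainings. A weaker conclusion holds for ReLU networks under Gaussian noise.

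## 1 Introduction

A controller that learns an unknown part of its plant needs training targets. Deep model reference adaptive control [2, 3] and Deep MPC [1] generate these targets themselves. A fast adaptive law updates the output layer of a deep neural network (DNN), the outputs are stored as labels, and the hidden layers are periodically fitted to them. The intention is that the features improve with every training.

The analyses in [1, 2] do not decide whether they do. Joshi and Chowdhary [2] study boundedness under arbitrary changes of features. Mishra, Gasparino, Velasquez and Chowdhary [1] obtain constraint satisfaction from tube model predictive control (MPC). Their convergence theorem assumes that *every* trained network has a reconstruction error of order $\|x\|^2$. Our goal is to find out what the training does to this error.

We show that training creates a first-order error where there was none, and that repetition destabilizes the loop. Near the origin the output layer acts as an integrator. One prediction error drives both this integrator and the state, so the two are correlated even when the model is exact. Training copies the correlation into the hidden layers as additional state feedback. The integrator keeps acting, and the next training copies it again.

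Our central result measures this effect exactly. Consider small noise, large batches from the latest round, and the update law of [1]. If $\mu_i$ are the poles of the linearized adaptive loop, then each training increases

$$\sum_i \frac{1+\mu_i}{1-\mu_i}$$

by the value of the same sum for the nominal loop. The increment is positive. It does not depend on the uncertainty, the noise covariance or the current network (Theorem 1). Theorems 2–4 give instability results for the nonlinear, finite-sample algorithm. They concern regulation with long training periods, sufficiently expressive networks and accurately solved regressions.

Instability of adaptive loops caused by unmodelled dynamics or poor excitation is classical; see [4, 5, 6]. Here the initial model may be exact and the regressions are nonsingular. Studying a learning rule through the stationary data that it generates is the approach of Ljung [7] and of performative prediction [8]. Galatolo and Lippi [9] use it to give conditions for stable equilibria of gradient-trained neural controllers. For self-generated labels, our sum rule excludes every stabilizing equilibrium of the limiting recursion. Amplification of perturbations by rebuilt targets is studied in a different setting in [10]. We also use two standard tools, the Schur–Szegő recursion [11] and a Chetaev function [12].

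The plant is described in §2, and the controller and main results in §3. Examples follow in §4, and §5 discusses the scope of the results. The appendix contains the supporting lemmas and all proofs.

We write $\rho(M)$ for the spectral radius and $M^\dagger$ for the pseudo-inverse. A matrix or polynomial is *Schur* if its eigenvalues or zeros lie in the open unit disc. For a real matrix $M$ with eigenvalues $\mu_i\ne1$, put

$$\tau(M):=\operatorname{tr}\big((I-M)^{-1}(I+M)\big)=\sum_i\frac{1-|\mu_i|^2}{|1-\mu_i|^2}.$$

Thus $\tau(M)>0$ if $M$ is Schur. Constants $C$ and those in $O(\cdot)$ never depend on the training period or the noise level. The symbol $o_P(1)$ denotes convergence to zero in probability.

## 2 Problem setup

We consider the plant of [1] with a matched noise input $w_t$:

$$x_{t+1}=f(x_t)+g(x_t)\big(u_t+h(x_t)+w_t\big),\qquad u_t=u^m_t+u^a_t. \tag{1}$$

Here $x_t\in\mathbb R^d$, the matrix $g(x)\in\mathbb R^{d\times m}$ has rank $m$, and $h$ is unknown. The MPC supplies $u_t^m$ from the nominal model $\bar f(x,u):=f(x)+g(x)u$, and the DNN supplies $u^a_t$. At time $t+1$ the controller knows

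$$\tilde u_t:=g(x_t)^\dagger\big(x_{t+1}-\bar f(x_t,u^m_t)\big)=u^a_t+h(x_t)+w_t. \tag{2}$$

**Assumption 1.** On a ball $\|x\|\le r$, the map $g$ is Lipschitz and $h(x)=h(0)+h'(0)x+O(\|x\|^2)$. Whenever $\|x_t\|\le r$,

$$\bar f(x_t,u_t^m)=Ax_t+O(\|x_t\|^2).$$

The matrix $A$ is Schur, and $(A,B)$ is controllable, where $B:=g(0)$.

No other property of the MPC is used. For example, take a linear nominal model and a stabilizing MPC with quadratic cost whose constraints are inactive near the origin. This MPC is a linear feedback there.

## 3 Self-supervised deep model predictive controller

### 3.1 The algorithm

Time is divided into *rounds* of length $T$. Round $j$ consists of the times $jT,\dots,(j+1)T-1$. During it, the hidden layers compute a feature map $\phi_j$ from a fixed family $\Phi$, and

$$u^a_t=-K_t^\top\phi_j(x_t),\qquad K_{t+1}=\operatorname{Proj}\Big(K_t+\frac{\theta\,\phi_j(x_t)s_t^\top}{\|\phi_j(x_t)\|^2}\Big),\qquad s_t:=\Gamma(\tilde u_t+Lx_t). \tag{3}$$

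The projection is onto a compact convex set. The law of [1] has $\Gamma=I$ and $L=0$. We allow any $\Gamma,L$ such that $A_L:=A-BL$ is Schur and $\Gamma(I+L(I-A)^{-1}B)$ has a positive definite symmetric part. This includes a discrete-time version of the law in [2]; see Appendix A.

**Assumption 2.** The maps in $\Phi$ have first entry $1$ and are uniformly bounded and uniformly Lipschitz on $\|x\|\le r$. Some $W^*$ in the interior of the projection set satisfies $W^{*\top}\phi_0(x)=h(x)+O(\|x\|^2)$.

In particular, the initial network may represent $h$ exactly. Assumptions 1 and 2 are in force throughout.

**Definition 1.** The network is *smooth* if $\phi(x)=\phi(0)+\phi'(0)x+O(\|x\|^2)$ uniformly over $\Phi$. It is *$\Lambda$-rich* if, for all $K$ near $W^*$, all $b$ near $0$ and all $\|R\|\le\Lambda$, some $\phi\in\Phi$ satisfies

$$K^\top\phi(x)=h(x)+b-Rx+O(\|x\|^2) \tag{4}$$

with a uniform remainder.

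Appendix A verifies these properties for ordinary multilayer networks.

The training that produces $\phi_{j+1}$ starts at a deterministic time $T_j\in(jT,(j+1)T]$. Its buffer $I_j$ is a deterministic interval of times before $T_j$, as in first-in first-out storage. Its batch $\mathcal D_j$ is either all of $I_j$ or a uniform random sample from it. The loss is

$$\mathcal L_j(\phi):=\frac1{|\mathcal D_j|}\sum_{t\in\mathcal D_j}\|K_{T_j}^\top\phi(x_t)-y_t\|^2,\qquad y_t:=-u^a_t+\lambda\tilde u_t. \tag{5}$$

The choice $\lambda=0$ gives the self-generated labels of [1], and is understood unless stated otherwise. The choice $\lambda=1$ gives the usual measured labels $h(x_t)+w_t$. The trainer may be any measurable, non-anticipating rule. Its *tolerance* is a deterministic bound on $\mathcal L_j(\phi_{j+1})-\inf_\Phi\mathcal L_j$.

**Assumption 3.** As $T\to\infty$, the buffer and batch sizes tend to infinity, and the fraction of $I_j$ lying in round $i$ tends to a number $\pi_{ji}$. There is an integer $\ell$ such that $\pi_{ji}=0$ for $i\le j-\ell$. In addition, one of the following holds:

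- (a) for each $j$, a single $\pi_{ji}$ equals $1$;
- (b) $m=1$ and $d\le2$.

Case (b) permits buffers that mix several rounds, and covers the dimensions of the wing-rock example in [1]. We call the batches *fresh* if $\mathcal D_j=I_j$ consists of the first $p$ times of round $j$, where $T/2\le p\le T$ and $T_j=jT+p$. Fresh batches satisfy (a).

### 3.2 The effect of one training

For a smooth network and $t$ in round $j$, define the errors in value and Jacobian by

$$b_t:=K_t^\top\phi_j(0)-h(0),\qquad R_t:=h'(0)-K_t^\top\phi_j'(0).$$

Put $z_t:=(x_t,b_t)$. With the Jacobian error held at $R$, the linearized loop is

$$\bar z_{t+1}=\mathcal A(R)\bar z_t+\mathcal B\omega_t,\qquad 
\mathcal A(R):=\begin{bmatrix}A+BR&-B\\ \theta\Gamma(R+L)&I-\theta\Gamma\end{bmatrix},\quad 
\mathcal B:=\begin{bmatrix}B\\ \theta\Gamma\end{bmatrix}. \tag{6}$$

Here $\bar z_t=(\bar x_t,\bar b_t)$, and the $\omega_t$ are i.i.d. with mean zero and covariance $\Omega\succ0$. We call $\theta>0$ *admissible* if $\mathcal A(0)$ is Schur. For the law of [1], every $\theta\in(0,1)$ is admissible.

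We have $\mathcal A(R)=\operatorname{diag}(A_L,I)+\mathcal B\,[\,R+L\;\;{-I}\,]$. The Hautus test therefore shows that $(\mathcal A(R),\mathcal B)$ is controllable for every $R$. When $\mathcal A(R)$ is Schur, its stationary covariance is the positive definite solution of

$$\Pi=\mathcal A(R)\Pi\mathcal A(R)^\top+\mathcal B\Omega\mathcal B^\top. \tag{7}$$

Let $\Sigma(R):=\mathbb E\,\bar x\bar x^\top$ and $\Xi(R):=\mathbb E\,\bar b\bar x^\top$ be the corresponding blocks. To first order, a label differs from $h$ by $\bar b-R\bar x$. Regressing this difference on $\bar x$ gives the new Jacobian error

$$\mathcal T(R):=R-\Xi(R)\Sigma(R)^{-1}.$$

**Theorem 1 (sum rule).** For every $R$ such that $\mathcal A(R)$ is Schur,

$$\tau\big(\mathcal A(\mathcal T(R))\big)=\tau\big(\mathcal A(R)\big)+\tau(A_L). \tag{8}$$

In particular, no stabilizing $R$ is a fixed point of $\mathcal T$, including the correct value $R=0$.

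For general buffers and labels, define $\bar R_0:=0$ and

$$\bar R_{j+1}:=(1-\lambda)\Big(\sum_i\pi_{ji}\mathcal T(\bar R_i)\Sigma(\bar R_i)\Big)\Big(\sum_i\pi_{ji}\Sigma(\bar R_i)\Big)^{-1}, \tag{9}$$

as long as $\mathcal A(\bar R_0),\dots,\mathcal A(\bar R_j)$ are Schur. Lemma 4 below shows that the algorithm follows this recursion.

**Proposition 1.** Let Assumption 3 hold and let $\theta$ be admissible. There is a first index $J$ at which $\mathcal A(\bar R_J)$ is not Schur, and

$$J\le\left\lceil\frac{\ell\,(d+m)\,2^{d+m}}{\tau(A_L)\det(I-A_L)\det(\theta\Gamma)}\right\rceil .$$

For all but countably many admissible $\theta$, we have $\rho(\mathcal A(\bar R_J))>1$.

The index $J$ depends on neither $h$ nor the network.

### 3.3 The nonlinear closed loop

In Theorems 2 and 4 we take $\Lambda:=1+\max_{j\le J}\|\bar R_j\|$.

**Theorem 2 (small noise).** Let Assumption 3 hold, and let $\theta$ be admissible and outside the countable set of Proposition 1. Let the network be smooth and $\Lambda$-rich. Let $\omega_t$ be bounded and have a density. Then there are $\delta,c>0$ with the following property. If

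$$x_0=0,\qquad K_0=W^*,\qquad w_t=\epsilon\omega_t,\qquad e^{-cT}\le\epsilon\le 1/T,$$

and the tolerance is $o(\epsilon^2)$, then

$$\mathbb P\Big(\max_{t\le(J+1)T}\|x_t\|\ge\delta\Big)\to1\qquad\text{as }T\to\infty.$$

The total noise energy over this horizon tends to zero, while the excursion has a fixed size. At the lower end of the range, the peak state is at least $\delta e^{cT}$ times the noise level. The next result identifies the labels as the cause.

**Proposition 2.** In the setting of Theorem 2, either freeze the hidden layers or take $\lambda=1$. Then for each fixed $j$ there is $C$ such that

$$\mathbb P\Big(\max_{t\le jT}\|x_t\|\le C\epsilon\Big)\to1.$$

For every $\lambda\in[0,1)$, the Jacobian error after the first training converges in probability to $(1-\lambda)\mathcal T(0)\ne0$.

The theory in [1] is stated without noise. For small learning rates, the failure occurs there too.

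**Theorem 3 (no noise).** Let $m=1$, $d\ge2$, $\Gamma=1$, $L=0$ and $w_t\equiv0$. For every sufficiently small $\theta>0$ there is $\Lambda$ such that each smooth, $\Lambda$-rich network admits $\delta,c>0$ with the following property. Let $x_0=0$, and obtain $K_0$ by adding $\epsilon$ to the bias weight of $W^*$, where

$$e^{-cT}\le\epsilon\le T^{-2}.$$

If the batches are fresh and the tolerance is at most $\epsilon^2T^{-5}$, then $\max_{t\le3T}\|x_t\|\ge\delta$ for all large $T$. With frozen hidden layers, the same initial data give $\|x_t\|\le C\epsilon\gamma^t$ for all $t$, with $\gamma<1$.

Here the reconstruction error is $O(\|x\|^2)$ initially, but acquires a linear term at the first training. Thus the training procedure of [1] does not preserve the hypothesis under which its convergence is analysed.

The final result removes smoothness and the exceptional learning rates, with a weaker conclusion. It allows ReLU networks of any fixed size to place their kinks anywhere.

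**Theorem 4 (nonsmooth networks).** Let $\theta$ be admissible, the network $\Lambda$-rich, the batches fresh and $\omega_t$ Gaussian. Let $x_0=0$, $K_0=W^*$ and $w_t=\epsilon\omega_t$, with $0<\epsilon\le1/T$ and tolerance $o(\epsilon^2)$. Then, as $T\to\infty$,

$$M_T:=\frac1T\sum_{t\le(J+1)T}\|x_t/\epsilon\|^4\to\infty\qquad\text{in probability}.$$

## 4 Numerical examples

The following values come from the limiting recursions, with the law of [1] and fresh batches.

Take $d=m=1$, $A=a$ and $B=1$. Identity (14) below gives $\bar R_j=-j\theta(1+a)/2$. The characteristic polynomial of $\mathcal A(\bar R_j)$ is

$$\chi_j(\zeta)=(\zeta-1)(\zeta-a-\bar R_j)+\theta(\zeta-a).$$

It satisfies $\chi_j(1)>0$, $\chi_j(0)<1$ and $\chi_j(-1)=(1+a)(2-(j+1)\theta)$. Hence

$$J=\lceil2/\theta\rceil-1$$

for every $a\in(-1,1)$. The instability is strict unless $2/\theta$ is an integer.

For $j<J$, the variance ratio is $\Sigma/\Omega=2/\big((1-\chi_j(0))\chi_j(-1)\big)$. With $a=0.9$ and $\theta=0.3$ we obtain:

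| Trainings | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\Sigma/\Omega$ | 1.67 | 1.15 | 1.02 | 1.07 | 1.39 | 2.93 | unstable, pole at $-1.096$ |

The first two trainings improve regulation by raising the loop gain, although they make the model worse. Better performance in a short experiment therefore need not indicate better features.

For the noise-free case, take $d=2$, $m=1$ and both eigenvalues of $A$ at zero. By Lemma 5, the limiting characteristic polynomial after two trainings is

$$(1-\theta)(\zeta-1)^3+\theta\zeta^3.$$

For $\theta\in(0,1)$, it has a zero outside the closed unit disc exactly when $\theta<1/2$.

## 5 Conclusion

In regulation, fitting hidden layers accurately to an adaptive controller's own outputs adds feedback even when there is nothing to learn. An exact sum rule measures the addition. Under the conditions of §3, repeated training destabilizes a loop that starts from a perfect model. Measured labels, which are available from (2), remove the excursion of Theorem 2.

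These results do not contradict tube-based constraint satisfaction, since the excursion may lie inside the tube. They do not cover a few gradient steps per training, data-dependent experience selection, or persistently exciting references. For buffers that mix boundedly many rounds outside Assumption 3(b), we obtain only a weaker statement: recursion (9) cannot converge to a stabilizing limit, because that limit would be a fixed point of $\mathcal T$.

# Appendix

## A Deep neural network

### A.1 Hidden layers

Consider a network whose last hidden activation is $\tanh$ and whose earlier activations are $\tanh$ or ReLU. Let all hidden widths be at least $m$, and let the hidden weights and biases range over a box. The features are uniformly bounded and Lipschitz. They are smooth if all activations are $\tanh$.

Write $K^\top=[\,k\;\;\hat K\,]$ and $\phi_0(0)=(1,v_0)$. Suppose that $\hat K$ has rank $m$ at $K=W^*$. We show that the network is $\Lambda$-rich when the box is large enough.

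Using zero biases for $\tanh$ and positive biases for ReLU, the earlier layers can compute a map

$$F(x)=F(0)+(h'(0)-R)x+O(\|x\|^2).$$

Put $v:=v_0+\hat K^\dagger(h(0)+b-k-\hat Kv_0)$. For $(K,b)$ near $(W^*,0)$, its entries lie in a compact subset of $(-1,1)$. Let the last hidden layer compute

$$\tanh\Big(\operatorname{artanh}v+\operatorname{diag}(1-v_i^2)^{-1}\hat K^\dagger\big(F(x)-F(0)\big)\Big).$$

Then (4) holds, and all the weights used are uniformly bounded.

### A.2 Output layer

Let $P\succ0$ satisfy $A^\top PA\prec P$. For a linear nominal loop, the state-driven signal $s_t=B^\top Px_{t+1}$ has the form (3) with $\Gamma=B^\top PB$ and $L=\Gamma^{-1}B^\top PA$.

The matrix $A_L$ is a $P$-orthogonal projection composed with a strict $P$-contraction, so it is Schur. Also,

$$\Gamma(I+L(I-A)^{-1}B)=B^\top P(I-A)^{-1}B.$$

With $y=(I-A)^{-1}Bv$, the quadratic form of this matrix at $v\neq0$ equals $y^\top Py-(Ay)^\top Py>0$. Hence this law is allowed in (3).

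## B Stability

In Lemmas 1–3 the round $j$ is fixed, and quantities at its end time $(j+1)T$ are still computed with $\phi_j$. Call a time $t$ *regular* if $\|z_t\|$, $\|w_t\|$ and $\|K_t-W^*\|$ are at most a sufficiently small constant $r'$. Put $\nu_t:=\|z_t\|^2+\|w_t\|^2$. The definitions of $b_t$ and $z_t$ do not require smoothness.

**Lemma 1.** At regular times of a round, the projection is inactive and the following hold.

- (i) $x_{t+1}=Ax_t+B\tilde u_t+O(\nu_t)$ and $b_{t+1}=b_t+\theta s_t+O(\nu_t)$.
- (ii) If $t',\dots,t-1$ are regular, then $\|K_t-K_{t'}\|\le C\big(\|b_t\|+\|b_{t'}\|+\sum_{k=t'}^{t-1}\nu_k\big)$.
- (iii) $\|z_{t+1}-z_t\|\le C(\|x_t\|+\|x_{t+1}\|)$.
- (iv) For a smooth network, $z_{t+1}=\mathcal A(R_t)z_t+\mathcal Bw_t+O(\nu_t)$. Also, $\|R_t-R_{t'}\|\le C\|K_t-K_{t'}\|$ throughout the round.

By (ii), the output layer cannot repair a Jacobian error while the signals have small energy.

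**Lemma 2 (stable round).** Let the network be smooth and $\mathcal A(\bar R)$ Schur. There are $\eta>0$ and $\gamma<1$ with the following property. Suppose $\|w_t\|\le\bar w$ during round $j$ and

$$\|R_{jT}-\bar R\|+\|K_{jT}-W^*\|+\|z_{jT}\|+\bar w+T\bar w^2\le\eta.$$

Then all times of the round are regular, and for $jT\le t\le(j+1)T$,

$$\|z_t\|\le C(\gamma^{t-jT}\|z_{jT}\|+\bar w),\qquad \|K_t-K_{jT}\|\le C(\|z_{jT}\|+\bar w+T\bar w^2).$$

Next suppose that $\mathcal A:=\mathcal A(\bar R)$ has spectral radius greater than one. Write $z=z^u+z^s$, where $z^u$ lies in the spectral subspace for eigenvalues of modulus greater than one and $z^s$ in the complementary spectral subspace. Choose a norm with $|z|=|z^u|+|z^s|$ and constants $a_u>a_s>1$ such that

$$|\mathcal Az^u|\ge a_u|z^u|,\qquad|\mathcal Az^s|\le a_s|z^s|.$$

Put $\Psi(z):=|z^u|-|z^s|$ and $\alpha:=(a_u+a_s)/2$.

**Lemma 3 (unstable round).** For a smooth network, there are $\eta,\delta,M>0$ with the following property. Suppose $\|w_t\|\le\bar w$ during round $j$, and that at a time $t'$ of the round,

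$$\Psi(z_{t'})>M\bar w,\qquad \|R_{t'}-\bar R\|+\|K_{t'}-W^*\|+|z_{t'}|\le\eta.$$

If $t'+n\le(j+1)T$ and $\alpha^n\Psi(z_{t'})\ge1$, then $\|x_t\|\ge\delta$ for some $t\in[t',t'+n]$.

**Lemma 4 (training with noise).** Let the network be smooth, and let Assumption 3 hold. Let $x_0=0$, $K_0=W^*$ and $w_t=\epsilon\omega_t$, with bounded $\omega_t$, $0<\epsilon\le1/T$ and tolerance $o(\epsilon^2)$. Fix $\lambda\in[0,1]$ and $j$. Suppose that $\mathcal A(\bar R_i)$ is Schur for $i<j$ and that the network is $\Lambda$-rich with $\Lambda\ge\max_{i\le j}\|\bar R_i\|$.

Then $R_{jT}\to\bar R_j$ in probability. Moreover, with probability tending to one,

$$\|z_t\|+\|K_t-W^*\|\le C\epsilon\qquad\text{for all }t\le jT.$$

For the noise-free case, let $q_R(\zeta):=\det(\zeta I-A-BR)$. When $m=1$, $\Gamma=1$ and $L=0$, the matrix determinant lemma gives

$$\det(\zeta I-\mathcal A(R))=(\zeta-1)q_R(\zeta)+\theta q_0(\zeta). \tag{10}$$

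For a real monic polynomial $\chi$ with $|\chi(0)|\ne1$, put

$$\chi^*(\zeta):=\zeta^{\deg\chi}\chi(1/\zeta),\qquad \mathcal S\chi:=\frac{\chi-\chi(0)\chi^*}{(1-\chi(0)^2)\,\zeta}.$$

The polynomial $\mathcal S\chi$ is monic and has degree one less. It is Schur if $\chi$ is, by Rouché's theorem. Finally, let $\mathcal E:=[\,0\;\;I\,]^\top\in\mathbb R^{(d+m)\times m}$.

**Lemma 5 (training without noise).** In the setting of Theorem 3, with any $\theta\in(0,1)$, suppose that as $T\to\infty$,

$$K_{jT}\to W^*,\qquad R_{jT}\to\bar R,\qquad z_{jT}=\sigma(\mathcal E+o(1)),$$

where $c_0\epsilon/T\le\sigma\le T^{-2}$ for a constant $c_0>0$. Let $\mathcal A(\bar R)$ be Schur with characteristic polynomial $\chi$. Define $\bar R^+$ by $q_{\bar R^+}=\mathcal S\chi$, and let $\Lambda>\|\bar R^+\|$. Then, for a constant $\kappa>0$,

$$K_{(j+1)T}\to W^*,\qquad R_{(j+1)T}\to\bar R^+,\qquad z_{(j+1)T}=\frac{\kappa\sigma}{p}(\mathcal E+o(1)).$$

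## C Proofs

**Proof of Theorem 1.** Subtract $B(\theta\Gamma)^{-1}$ times the second block row of $I-\mathcal A(R)$ from the first. The result is $[\,I-A_L\;\;0\,]$. Hence, for every $R$,

$$\det(I-\mathcal A(R))=\det(I-A_L)\det(\theta\Gamma)=:D\ne0. \tag{11}$$

Put $Z(R):=(I-\mathcal A(R))^{-1}$ and $H:=(I-A_L)^{-1}B(\theta\Gamma)^{-1}$. The same row operation determines the first block row of $Z(R)$. Also, the second block column of $I-\mathcal A(R)$ is $\mathcal B$. Thus

$$[\,I\;\;0\,]Z(R)=[\,(I-A_L)^{-1}\;\;{-H}\,],\qquad Z(R)\mathcal B=\mathcal E. \tag{12}$$

The resolvent identity gives

$$Z(R)-Z(0)=Z(R)\mathcal BR\,[\,I\;\;0\,]Z(0)=\mathcal ER\,[\,(I-A_L)^{-1}\;\;{-H}\,].$$

Since $\tau(\mathcal A(R))=2\operatorname{tr}Z(R)-(d+m)$, it follows that

$$\tau(\mathcal A(R))=\tau(\mathcal A(0))-2\operatorname{tr}(RH). \tag{13}$$

Now let $\mathcal A(R)$ be Schur. Multiply (7) by $Z=Z(R)$ on the left and by $Z^\top$ on the right. Using $Z\mathcal A(R)=Z-I$, we obtain

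$$Z\Pi+\Pi Z^\top-\Pi=\mathcal E\Omega\mathcal E^\top.$$

The upper left block of the right side is zero. By (12), this says that $X+X^\top=\Sigma$, where $X:=(I-A_L)^{-1}\Sigma-H\Xi$. Therefore $2\operatorname{tr}(X\Sigma^{-1})=d$, that is,

$$2\operatorname{tr}(\Xi\Sigma^{-1}H)=2\operatorname{tr}(I-A_L)^{-1}-d=\tau(A_L). \tag{14}$$

Equations (13) and (14) give (8). ∎

**Proof of Proposition 1.** *Loss of stability.* Write $\tau_j:=\tau(\mathcal A(\bar R_j))$. We claim that $\tau_{j+1}-\tau(A_L)$ is a convex combination of the $\tau_i$ with $j-\ell<i\le j$. In case (a) this is Theorem 1.

In case (b), we may choose coordinates in which $H$ is an eigenvector of every $\Sigma(R)$. This is trivial for $d=1$. For $d=2$, use controller canonical form, so that $B=(0,1)^\top$ and the first row of $A$ is $(0,1)$. The first entry of $\bar x_{t+1}$ is then the second entry of $\bar x_t$, so $\Sigma(R)$ has equal diagonal entries. The two entries of $H$ are also equal, which proves the assertion.

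Write $\Sigma(\bar R_i)H=\sigma_iH$ with $\sigma_i>0$. Then (9) gives

$$\bar R_{j+1}H=\frac{\sum_i\pi_{ji}\sigma_i\,\mathcal T(\bar R_i)H}{\sum_i\pi_{ji}\sigma_i}.$$

The claim follows from (8) and (13).

By induction, $\tau_j\ge\tau_0+j\tau(A_L)/\ell$, where $\tau_0>0$. If $\mathcal A(\bar R_j)$ is Schur, (11) shows that $D>0$ and that each eigenvalue satisfies $|1-\mu|\ge D/2^{d+m-1}$. Hence $\tau_j\le(d+m)2^{d+m}/D$. This proves the bound on $J$.

*Small learning rates.* We next show that, for each fixed $j$, the recursion remains Schur through index $j$ if $\theta$ is small enough. For small $R$, put

$$U:=\Gamma(R+L)(I-A-BR)^{-1},\qquad G:=\Gamma+UB,\qquad v:=\bar b+\theta U\bar x.$$

System (6) becomes

$$v^+=(I-\theta G)v+\theta^2GU\bar x+\theta G\omega,\qquad \bar x^+=(A+BR+\theta BU)\bar x-Bv+B\omega.$$

For $R$ near zero, $G+G^\top$ is uniformly positive definite. Choose $P\succ0$ with $A^\top PA\prec P$, and let $V:=\|v\|^2+\theta^2\bar x^\top P\bar x$. In the increment of $V$, the cross terms between $v$ and $\bar x$ are $O(\theta^2\|v\|\|\bar x\|)$. Young's inequality therefore gives, uniformly for small $R$ and $\theta$,

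$$\mathbb E[V^+\mid\bar x,v]-V\le-c_1(\theta\|v\|^2+\theta^2\|\bar x\|^2)+C\theta^2,\qquad c_1>0.$$

The last term is due only to the noise, so $\mathcal A(R)$ is Schur. Stationary expectations give $\mathbb E\|\bar x\|^2=O(1)$ and $\mathbb E\|v\|^2=O(\theta)$. Thus $\Sigma=O(1)$ and $\Xi=O(\sqrt\theta)$.

Moreover, $\Sigma$ dominates the covariance of $\bar x_d$ started from $\bar z_0=0$. That covariance is continuous in $(R,\theta)$ and positive definite at $(0,0)$. Hence $\Sigma^{-1}=O(1)$. Induction in (9) now shows that, for each fixed $j$, $\bar R_j=O(\sqrt\theta)$ and $\mathcal A(\bar R_j)$ is Schur for small $\theta$.

*Strict instability.* Solving (7) and applying (9) are rational operations. By the preceding step, none of the determinants that they invert vanishes identically in $\theta$. Thus $\bar R_j$ agrees with one rational function of $\theta$ wherever the recursion is defined. The rational function

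$$\Delta_j(\theta):=\det\big(I-\mathcal A(\bar R_j)\otimes\mathcal A(\bar R_j)\big)$$

is nonzero for small $\theta>0$, so it has finitely many zeros. If $\rho(\mathcal A(\bar R_J))=1$, an eigenvalue and its conjugate have product one, and $\Delta_J(\theta)=0$. The union of these zero sets is countable. ∎

**Proof of Lemma 1.** The weights $K_t$ are bounded. Whenever $\|x_t\|\le r$, the two expressions in (2) therefore give

$$\tilde u_t=w_t-b_t+O(\|x_t\|),\qquad \tilde u_t=O(\|x_t\|+\|x_{t+1}\|). \tag{15}$$

The first estimate yields $s_t=O(\|z_t\|+\|w_t\|)$. Since $W^*$ is an interior point, the projection is inactive for small $r'$. The formula for $x_{t+1}$ follows from $x_{t+1}=\bar f(x_t,u_t^m)+g(x_t)\tilde u_t$.

As $\|\phi_j\|\ge1$, the map $\phi_j/\|\phi_j\|^2$ is uniformly Lipschitz. Hence

$$K_{t+1}-K_t=\frac{\theta\,\phi_j(0)s_t^\top}{\|\phi_j(0)\|^2}+O(\nu_t).$$

Multiplication by $\phi_j(0)^\top$ completes (i). We may then replace $\theta s_t$ in this display by $b_{t+1}-b_t$, and summation gives (ii).

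The second estimate in (15) bounds $s_t$, and hence $b_{t+1}-b_t$, by $C(\|x_t\|+\|x_{t+1}\|)$. This proves (iii). For a smooth network, $\tilde u_t=R_tx_t-b_t+w_t+O(\|x_t\|^2)$ and $\phi_j'(0)$ is bounded. Together with (i), this proves (iv). ∎

**Proof of Lemma 2.** Choose a norm $|\cdot|$ in which $\mathcal A(\bar R)$ has operator norm less than some $\gamma<1$. By Lemma 1(iv), there is $\eta_1>0$ with the following property. If $\|R_t-\bar R\|$, $\|K_t-W^*\|$, $\|z_t\|$ and $\bar w$ are at most $\eta_1$, then $t$ is regular and

$$|z_{t+1}|\le\gamma|z_t|+C\bar w.$$

Suppose these conditions hold at all times of the round before $t$. Iteration gives the asserted bound on $z$ through time $t$. Lemma 1(ii) then gives the bound on $K_t$, and Lemma 1(iv) bounds $R_t-R_{jT}$. The four quantities above are thus at most $C\eta$ at time $t$. Choosing $C\eta\le\eta_1$ closes the induction. ∎

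**Proof of Lemma 3.** Put $\beta:=(a_u-a_s)/4$. The function $\Psi$ is $1$-Lipschitz for $|\cdot|$ and satisfies

$$\Psi(\mathcal Az)\ge\alpha\Psi(z)+2\beta|z|.$$

By Lemma 1(iv), there are $\eta_1\in(0,1)$ and $M\ge1$ with the following property. If $\|R_t-\bar R\|$, $\|K_t-W^*\|$ and $|z_t|$ are at most $\eta_1$, and $\Psi(z_t)>M\bar w$, then $t$ is regular, $\nu_t\le C|z_t|^2$, and

$$\Psi(z_{t+1})\ge\alpha\Psi(z_t)+\beta|z_t|. \tag{16}$$

Suppose these conditions hold at $t',\dots,t-1$. Then $\Psi(z_t)>M\bar w$, and summing (16) gives

$$\beta\sum_{k=t'}^{t-1}|z_k|\le\Psi(z_t)\le|z_t|.$$

By Lemma 1(ii) and (iv), $\|K_t-K_{t'}\|+\|R_t-R_{t'}\|\le C_1|z_t|$ for a constant $C_1$.

Choose $0<\delta_1\le\eta_1$ with $C_1\delta_1\le\eta_1/2$, and take $\eta\le\min(\delta_1,\eta_1/2)$. By induction, (16) holds until the first time $t>t'$ with $|z_t|>\delta_1$. Since $\alpha^n\Psi(z_{t'})\ge1$, this time is at most $t'+n$.

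At that time, (16) gives $|z_t-z_{t-1}|\ge\Psi(z_t)-\Psi(z_{t-1})\ge\beta|z_{t-1}|$. By Lemma 1(iii),

$$\delta_1<|z_t|\le(1+1/\beta)|z_t-z_{t-1}|\le C(\|x_{t-1}\|+\|x_t\|).$$

Take $\delta:=\delta_1/(2C)$. ∎

**Proof of Lemma 4.** The case $j=0$ is immediate. Assume the result through index $j$, and let $\mathcal A(\bar R_j)$ be Schur. Since $T\epsilon^2\le\epsilon$, Lemma 2 extends the bound $\|z_t\|+\|K_t-W^*\|\le C\epsilon$ through round $j$, with probability tending to one. It also shows that $R_t=\bar R_i+o_P(1)$ uniformly in each round $i\le j$.

Extend the noise sequence to negative times. Let $\bar z_t^i$ be the stationary solution of (6) with $R=\bar R_i$. This process is bounded and ergodic. Subtracting its equation from Lemma 1(iv) gives, uniformly in round $i$,

$$\|z_t/\epsilon-\bar z^i_t\|\le C\gamma^{t-iT}+o_P(1). \tag{17}$$

The scaled label error is

$$Y_t:=\frac{y_t-h(x_t)}\epsilon=(1-\lambda)\frac{b_t-R_tx_t}{\epsilon}+\lambda\omega_t+O(\epsilon).$$

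Let $Q_T(b,R)$ be the batch average of $\|b-Rx_t/\epsilon-Y_t\|^2$. Its coefficients converge in probability to those of

$$Q(b,R):=\sum_i\pi_{ji}\,\mathbb E\big\|b-R\bar x_t^i-(1-\lambda)(\bar b_t^i-\bar R_i\bar x_t^i)-\lambda\omega_t\big\|^2.$$

For the whole buffer, this follows from (17) and the ergodic theorem. For a random batch, apply Chebyshev's inequality conditionally on the bounded buffer data.

The vectors $\bar z_t^i$ and $\omega_t$ are independent and centred. Hence $Q$ is strictly convex, and its normal equations give the minimizer $(0,\bar R_{j+1})$.

Each $\phi\in\Phi$ determines a pair $(b,R)$ through

$$K_{T_j}^\top\phi(x)-h(x)=\epsilon b-Rx+O(\|x\|^2).$$

By smoothness, $\big|\sqrt{\mathcal L_j(\phi)}/\epsilon-\sqrt{Q_T(b,R)}\big|\le C\epsilon$ uniformly over $\Phi$. Richness shows that the pair $(0,\bar R_{j+1})$ is attained. The pair belonging to $\phi_{j+1}$ therefore satisfies

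$$Q_T(b,R)\le Q(0,\bar R_{j+1})+o_P(1).$$

Strict convexity and convergence of the coefficients force this pair to converge in probability to $(0,\bar R_{j+1})$. Finally, $K_{(j+1)T}-K_{T_j}=O(\epsilon)$. Installing the new features thus gives $b_{(j+1)T}=O(\epsilon)$, with probability tending to one, and $R_{(j+1)T}=\bar R_{j+1}+o_P(1)$. ∎

**Proof of Theorem 2.** Apply Lemma 4 with $j=J$. Use the notation of Lemma 3 for $\mathcal A=\mathcal A(\bar R_J)$, put $t_0:=JT$, and let $\|\omega_t\|\le\bar\omega$.

For fixed $k$, applying Lemma 1 $k$ times gives $K_{t_0+k}=W^*+o_P(1)$, $R_{t_0+k}=\bar R_J+o_P(1)$ and

$$z_{t_0+k}/\epsilon=v_k+o_P(1),\qquad v_k:=\mathcal A^kz_{t_0}/\epsilon+\sum_{i<k}\mathcal A^{k-1-i}\mathcal B\omega_{t_0+i}.$$

With probability tending to one, $|v_k^s|\le Ca_s^k$, where $C$ does not depend on $k$. Since $\mathcal A$ is invertible on the unstable subspace,

$$|v_k^u|\ge a_u^{k-1}\big|(\mathcal B\omega_{t_0})^u+v'\big|$$

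for a random vector $v'$ independent of $\omega_{t_0}$.

By controllability, the linear map $\omega\mapsto(\mathcal B\omega)^u$ is nonzero. As $\omega_{t_0}$ has a density, its image has no atoms. Given $\iota>0$, there is therefore $r_1>0$ such that every ball of radius $r_1$ has probability at most $\iota$ under this image law. Fix $k$ so large that

$$a_u^{k-1}r_1-Ca_s^k>M\bar\omega+2.$$

With probability at least $1-\iota-o(1)$, we then have $\Psi(z_{t_0+k})>(M\bar\omega+1)\epsilon$, and the smallness conditions of Lemma 3 hold at $t'=t_0+k$.

Take $c:=\frac13\log\alpha$ and $n:=\lfloor T/2\rfloor$. For large $T$, we have $\alpha^n\epsilon\ge1$ and $t'+n\le(J+1)T$. Lemma 3 gives the excursion. The constants $\delta$ and $c$ do not depend on $\iota$, which is arbitrary. ∎

**Proof of Proposition 2.** For frozen features, apply Lemma 2 with $\bar R=0$, treating the first $jT$ steps as one round. For $\lambda=1$, recursion (9) gives $\bar R_i=0$ for all $i$, and Lemma 4 applies. For $\lambda<1$, Lemma 4 gives the limit $\bar R_1=(1-\lambda)\mathcal T(0)$. It is nonzero by Theorem 1. ∎

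**Proof of Lemma 5.** *The limiting regression.* Let $(\bar x_t,\bar b_t):=\mathcal A(\bar R)^t\mathcal E$ and $\bar u_t:=\bar R\bar x_t-\bar b_t$. Then

$$\bar x_{t+1}=A\bar x_t+B\bar u_t,\qquad\bar b_{t+1}=\bar b_t+\theta\bar u_t,\qquad\bar x_0=0,\quad\bar b_0=1. \tag{18}$$

Taking transforms and using (10), we find $\sum_t\bar u_t\zeta^{-t}=-\zeta q_0/\chi$. For any $R$, the transform of $\bar u_t-R\bar x_t$ is consequently $-\zeta q_R/\chi$. Parseval's identity gives

$$Q(R):=\sum_{t\ge0}|R\bar x_t-\bar u_t|^2=\int_{|\zeta|=1}\frac{|q_R|^2}{|\chi|^2},$$

where the integral is with respect to normalized arc length. By controllability, $R\mapsto q_R$ is an affine bijection onto the real monic polynomials of degree $d$. Thus $Q$ is strictly convex.

For $0\le k\le d$, the function $\zeta^k/\chi$ is analytic outside the open disc and vanishes at infinity, so its integral is zero. It follows that both $\chi$ and $\chi^*$ are orthogonal to $\zeta,\dots,\zeta^d$ for the weight $|\chi|^{-2}$. Hence $\mathcal S\chi$ is orthogonal to $1,\dots,\zeta^{d-1}$, and $\bar R^+$ minimizes $Q$.

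Summing (18) gives $\sum_t\bar u_t=-1/\theta$ and $\sum_t\bar x_t=-(I-A)^{-1}B/\theta$. Therefore

$$\kappa:=\sum_{t\ge0}(\bar R^+\bar x_t-\bar u_t)=\frac{1-\bar R^+(I-A)^{-1}B}{\theta}=\frac{(\mathcal S\chi)(1)}{\theta q_0(1)}>0.$$

Positivity holds because both polynomials are real, monic and Schur.

*The actual training.* Put $X_t:=x_{jT+t}/\sigma$ and $Y_t:=(y_{jT+t}-h(x_{jT+t}))/\sigma$. By Lemmas 1 and 2, these are $O(\gamma^t)$. For each fixed $t$, they converge to $\bar x_t$ and $-\bar u_t$, respectively. Define

$$Q_T(b,R):=\sum_{t<p}|b-RX_t-Y_t|^2,\qquad \hat b(R):=\frac1p\sum_{t<p}(RX_t+Y_t).$$

Completing the square gives

$$Q_T(b,R)=p\,(b-\hat b(R))^2+\tilde Q_T(R).$$

By dominated convergence, the coefficients of the quadratic $\tilde Q_T$ converge to those of $Q$.

Each $\phi\in\Phi$ determines a pair through $K_{T_j}^\top\phi(x)-h(x)=\sigma b-Rx+O(\|x\|^2)$, and

$$\Big|\sqrt{p\,\mathcal L_j(\phi)}/\sigma-\sqrt{Q_T(b,R)}\Big|\le C\sigma.$$

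For large $T$, richness shows that the minimizer of $Q_T$ is attained by a network. The minimum is bounded, so the pair of $\phi_{j+1}$ satisfies

$$Q_T(b,R)-\min Q_T=O\big(\sigma+p\epsilon^2T^{-5}/\sigma^2\big)=O(T^{-2}).$$

Hence $R\to\bar R^+$ and $b-\hat b(R)=O(T^{-3/2})$. In particular, $pb\to\kappa$.

Lemma 2 gives $K_{(j+1)T}\to W^*$ and $x_{(j+1)T}=O(\sigma\gamma^T)$. With Lemma 1(ii), it also gives $K_{(j+1)T}-K_{T_j}=O(\sigma\gamma^p)$. Both errors are $o(\sigma/p)$, which proves the lemma. ∎

**Proof of Theorem 3.** Define

$$\chi_0:=(\zeta-1+\theta)q_0,\qquad\chi_{j+1}:=(\zeta-1)\mathcal S\chi_j+\theta q_0\quad(j=0,1).$$

In this proof, let $\bar R_0:=0$ and define $\bar R_{j+1}$ by $q_{\bar R_{j+1}}=\mathcal S\chi_j$. By (10), $\chi_j$ is the characteristic polynomial of $\mathcal A(\bar R_j)$.

The definition of $\mathcal S$ gives $\mathcal S((\zeta-1)\psi)=(\zeta-1)\mathcal S\psi$. Since $d\ge2$, both $q_0$ and $\mathcal Sq_0$ are Schur of positive degree, so their constant terms have modulus less than one. The coefficients of $\chi_1$ and $\chi_2$ are therefore rational in $\theta$ and regular at zero. At $\theta=0$,

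$$\chi_1=(\zeta-1)^2\mathcal Sq_0,\qquad\chi_2=(\zeta-1)^3\mathcal S^2q_0.$$

We also have $\chi_2(1)=\theta q_0(1)$. Consequently, as $\theta\downarrow0$,

$$\theta^{-1}\chi_2(1+\theta^{1/3}v)\to(\mathcal S^2q_0)(1)\,v^3+q_0(1)$$

locally uniformly in $v\in\mathbb C$. Both coefficients on the right are positive, so the limit has a zero with positive real part. By Hurwitz's theorem, $\chi_2$ has a zero of modulus greater than one for all small $\theta>0$.

At $\theta=1$ we have $\chi_1=\zeta q_0$, which is Schur. The rational function $\det(I-\mathcal A(\bar R_1)\otimes\mathcal A(\bar R_1))$ is thus not identically zero. Hence $\rho(\mathcal A(\bar R_1))\ne1$ for all small $\theta>0$.

For each such $\theta$, there is $J'\in\{1,2\}$ such that $\mathcal A(\bar R_j)$ is Schur for $j<J'$, while $\mathcal A:=\mathcal A(\bar R_{J'})$ has spectral radius greater than one. Take $\Lambda:=1+\max_{j\le J'}\|\bar R_j\|$. Initially $z_0=\epsilon\mathcal E$ and $R_0=0$. Applying Lemma 5 $J'$ times gives

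$$K_{J'T}\to W^*,\qquad R_{J'T}\to\bar R_{J'},\qquad z_{J'T}=\sigma(\mathcal E+o(1)),$$

where $\sigma\to0$ and $\sigma\ge c_0\epsilon/T^2$ for some $c_0>0$.

Since $\mathcal B=(I-\mathcal A)\mathcal E$, controllability implies $\mathcal E^u\ne0$. Fix $k$ with $\Psi(\mathcal A^k\mathcal E)>1$. By Lemma 1, for large $T$ we have $\Psi(z_{J'T+k})>\sigma$, and the smallness conditions of Lemma 3 hold. Apply that lemma with $\bar w=0$ and $n=\lfloor T/2\rfloor$, taking $c:=\frac13\log\alpha$. This gives the excursion by time $3T$.

For frozen features, apply Lemma 2 with $\bar w=0$ to a round of arbitrary length. ∎

**Proof of Theorem 4.** Suppose the conclusion fails. Then, along a subsequence, the event $M_T\le M$ has probability bounded away from zero for some $M$.

*Choice of realizations.* Let $\mathcal N$ be the law of $\omega_t$. For a continuous, compactly supported function $\psi$, the variables

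$$\psi(z_t/\epsilon,\omega_t)-\int\psi(z_t/\epsilon,\omega)\,d\mathcal N(\omega) \tag{19}$$

are bounded martingale differences. Their averages over the first $p$ times of each round $j\le J$ tend to zero in probability. The averages $T^{-1}\sum_{t\le(J+1)T}\|\omega_t\|^4$ converge in probability to a finite limit.

Use a countable dense set of functions $\psi$ and a diagonal argument. For each $T$ in a subsequence, we can select one realization so that $M_T\le M$, the noise averages are bounded, and all the averages of (19) tend to zero. The rest of the proof concerns these realizations.

By (15), $\|b_t\|\le C(\|x_t\|+\|x_{t+1}\|+\|w_t\|)$ for $t<(J+1)T$. Thus $z_t/\epsilon$ also has bounded empirical fourth moment, and

$$\max_t(\|z_t\|+\|w_t\|)=O(\epsilon T^{1/4}),\qquad\sum_t\nu_t=O(T\epsilon^2).$$

Both bounds tend to zero. Induction with Lemma 1(ii) shows that all these times are regular and that $\max_t\|K_t-W^*\|\to0$.

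*Limiting law in a round.* For $t$ in round $j$, put

$$\varphi_t(\xi):=\frac{h(\epsilon\xi)-K_t^\top\phi_j(\epsilon\xi)+b_t}{\epsilon}.$$

Then $\tilde u_t/\epsilon=\varphi_t(x_t/\epsilon)-b_t/\epsilon+\omega_t$. For $\|\xi\|\le r/\epsilon$, we have $\varphi_t(\xi)=O(\|\xi\|)$ and

$$\|\varphi_t(\xi)-\varphi_{jT}(\xi)\|\le C\|K_t-K_{jT}\|\,\|\xi\|.$$

We prove by induction on $j\le J$, passing to subsequences, that $\varphi_{jT}(\xi)\to\bar R_j\xi$ locally uniformly. For $j=0$, this is Assumption 2.

Assume it for $j$. Along a subsequence, the empirical law of $(z_t/\epsilon,\omega_t)$ over the first $p$ times of the round converges weakly. By (19), its limit has the form $\mathcal P\otimes\mathcal N$. The fourth moment bound gives convergence of second moments. Lemma 1(i) yields

$$z_{t+1}/\epsilon=\mathcal A(\bar R_j)z_t/\epsilon+\mathcal B\omega_t+o(1)$$

uniformly on bounded sets of $(z_t/\epsilon,\omega_t)$. The empirical laws of $z_t/\epsilon$ and $z_{t+1}/\epsilon$ have the same limit. Hence $\mathcal P$ is invariant for (6) with $R=\bar R_j$.

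*The training step.* If $j<J$, the only invariant law is the centred Gaussian law with covariance (7). Under it, the limiting label error $Y:=\bar b-\bar R_j\bar x$ satisfies

$$\mathbb E[Y\mid\bar x]=-\mathcal T(\bar R_j)\bar x=-\bar R_{j+1}\bar x.$$

Richness and the moment bounds give

$$\limsup\epsilon^{-2}\mathcal L_j(\phi_{j+1})\le\mathbb E\|\bar R_{j+1}\bar x+Y\|^2.$$

The functions

$$F_T(\xi):=\frac{K_{T_j}^\top\phi_{j+1}(\epsilon\xi)-h(0)}{\epsilon}-h'(0)\xi$$

are uniformly Lipschitz on $\|\xi\|\le r/\epsilon$. The bound on the loss shows that $F_T(0)$ is bounded. A subsequence therefore converges locally uniformly to a Lipschitz function $F$. By uniform integrability,

$$\mathbb E\|F(\bar x)-Y\|^2\le\mathbb E\|\bar R_{j+1}\bar x+Y\|^2.$$

Conditional expectation is the unique least-squares predictor, and $\bar x$ has full support. Hence $F(\xi)=-\bar R_{j+1}\xi$ everywhere. Since $K_{(j+1)T}-K_{T_j}\to0$,

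$$\varphi_{(j+1)T}(\xi)=F_T(0)-F_T(\xi)+o(1)\to\bar R_{j+1}\xi$$

locally uniformly. This completes the induction.

*Contradiction.* At $j=J$, the second moment matrix $\Pi\succeq0$ of $\mathcal P$ solves (7). Let $v$ be a left eigenvector of $\mathcal A(\bar R_J)$ with eigenvalue $\mu$, where $|\mu|\ge1$. Controllability gives

$$0\ge(1-|\mu|^2)\,v^*\Pi v=v^*\mathcal B\Omega\mathcal B^\top v>0,$$

which is impossible. ∎
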